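# The Tradeoff Between Power and Latency for Routing in the Speed Scaling Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study minimum-power routing when every demand has a deadline. The network is undirected and homogeneous: an active link $e$ with load $x$ consumes $c_e(\sigma+x^\alpha)$, where $\sigma$ is a common startup cost and $\alpha>1$ is a constant. Link delays are fixed and unrelated to the coefficients $c_e$. Known polylogarithmic approximations for this model give no delay guarantee, and known algorithms that respect deadlines have ratios polynomial in $\sigma$ or in the number $K$ of demands. For every $k\ge1$, we give a deterministic polynomial-time algorithm that exceeds each deadline by a factor $O(k)$ and uses at most $K^{1/k}\log^{O(1)}N$ times the optimal power, where $N$ is the size of the instance. Unless NP has zero-error quasi-polynomial-time algorithms, this is optimal for all $k\ge\log^\varepsilon N$, up to polylogarithmic factors and the constant in the exponent. Under the same assumption, the slack in the deadlines needed for a polylogarithmic approximation of power is $\Theta(\log N/\log\log N)$. The lower bound also applies to length-constrained Steiner forest, where superpolylogarithmic hardness was known only for slack below 3.**

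***Index Terms*—Approximation algorithms, hardness of approximation, latency, power saving, routing, speed scaling.**

## I. Introduction

A network saves power in two ways. It gathers traffic onto few links so that the others can be switched off, and it spreads traffic out so that no link has to run fast. Both lengthen routes. An operator who has promised low latency therefore needs to know how much delay must be given up for a given saving.

Andrews, Fernández Anta, Zhang, and Zhao [1] introduced network-wide power minimization for links with a startup cost and a polynomial speed–power curve. The first question left open in their conclusion is how to take latency into account. We answer it for homogeneous networks with fixed link delays. If deadlines may be exceeded by a factor $\beta$, then over a wide range of $\beta$ the best approximation ratio for power is $N^{\Theta(1/\beta)}$, under a standard complexity assumption.

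The usual approach groups terminals into clusters and joins the clusters by a sparse backbone. With deadlines this meets three difficulties. A cluster large enough to fill a link may not exist within the deadline. Terminals in one cluster may have very different deadlines. Finally, a cheap cluster has large diameter, and a route pays this diameter at every backbone hop.

We deal with the first two by deriving the cluster size from how an optimal routing shares its links, counting for each demand only the demands that are more urgent. For the third, we connect each cluster to its hub twice. One connection is cheap and slow, and a route uses it only at its two ends. The other consists of fast paths that we reserve but do not switch on. They certify that fast, uncongested paths between hubs exist. As a result, the access delay and the backbone delay add.

### A. Previous Work

Without deadlines, [1] gives ratios $O(K)$ and $O(1+\sigma^{1/\alpha})$ for unit demands. Andrews, Antonakopoulos, and Zhang [2] obtained a polylogarithmic ratio for homogeneous networks, and Antoniadis *et al.* [3] improved it to $O(\log^\alpha K)$. Krishnaswamy *et al.* [4] treated node costs. These polylogarithmic algorithms do not bound delay. The algorithms of [5] and [6] need only a cheapest-path oracle and so can respect deadlines, but their ratio is $O(1+\sigma^{1/\alpha})$. Energy and delay were studied together in [7] for the powerdown model, which has no convex term.

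If the convex term is dropped, our problem becomes length-constrained Steiner forest, which has polylogarithmic bicriteria approximations [8]–[10]. Gholami and Hajiaghayi [11] recently achieved $O(\log K)$ in both cost and length. These algorithms may send any amount of traffic over one link. Hershkowitz *et al.* [12] proved $2^{\log^{1-\varepsilon}K}$ hardness for length slack below 3.

We borrow several ideas. The outline of clusters and a backbone, and the reduction to equal capacities, come from [2]–[4]. We also use merging for shallow trees [8], the greedy spanner [13], and exponential prices [14]. Scanning demands by length, and making two delay losses add, appear without capacities in [11]. Our lower bound follows Andrews [15] in representing the answers of a proof system by randomly replicated links.

## II. Model and Results

We are given an undirected graph $G=(V,E)$, possibly with parallel links. Link $e$ has a coefficient $c_e\ge0$, a delay $\ell_e\ge0$, and the speed–power curve

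$$f_e(x)=\begin{cases}0,&x=0\\ c_e(\sigma+x^\alpha),&x>0.\end{cases}$$

Here $\sigma\ge0$ is part of the input and $\alpha>1$ is fixed. Demand $i\in\{1,\dots,K\}$ requests bandwidth $d_i>0$ on a single path between $s_i\ne t_i$, and has a deadline $h_i$. The delay of a path is the sum of its link delays. We assume that each demand has a path meeting its deadline, and write Opt for the least power of a routing that meets all deadlines.

A *$(\rho,\beta)$-approximation* returns a routing of power at most $\rho\cdot\mathrm{Opt}$ in which demand $i$ has delay at most $\beta h_i$. We call $\beta$ the *slack*. Let $N=|V|+|E|+K$. Logarithms are to the base 2, and hidden constants depend only on $\alpha$.

*Theorem 1:* For every integer $k\ge1$, there is a deterministic $\big(O(K^{1/k}\log^{11\alpha+10}N),\,O(k)\big)$-approximation. Its running time is bounded by a polynomial independent of $k$.

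The guarantee does not depend on $\sigma$, or on the spread of the bandwidths, delays, and deadlines.

*Theorem 2:* There is a constant $c>0$ with the following property. Let $\varepsilon\in(0,1)$ and let $\beta=\beta(N)\ge1$ be computable in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$, there is no polynomial-time $(\rho,\beta)$-approximation with

$$\rho=2^{-8}N^{c/(\beta+\log^\varepsilon N)}.$$

This holds even if all bandwidths and delays are 1, all deadlines are 17, and $c_e\in\{0,1\}$. It also holds for length-constrained Steiner forest.

Under the assumption of Theorem 2, we obtain the following.

- For $\beta\ge\log^\varepsilon N$, the best ratio is $N^{\Theta(1/\beta)}$ up to polylogarithmic factors.
- A polylogarithmic ratio is possible with slack $O(\log N/\log\log N)$, and impossible with slack $o(\log N/\log\log N)$.
- A suitable constant slack gives ratio $K^\varepsilon\log^{O(1)}N$, but no constant slack gives ratio $2^{\log^{1-\varepsilon}N}$.

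Section III solves a capacitated problem. Section IV derives Theorem 1 from it, and also gives a polylogarithmic approximation for power plus total latency. Section V proves Theorem 2.

## III. Approximation for Links of Equal Capacity

In this section all demands have unit size. Link $e$ costs $c_e$ if it is used, and all links have the same integer capacity $q$.

*Theorem 3:* Let $W>0$ be given. Suppose that some link set $H^*$ of cost at most $W$ contains paths that meet all deadlines and put at most $q$ demands on each link. In deterministic polynomial time we can find paths with delays at most $30kh_i$, loads at most $\kappa q$, and total link cost at most $\kappa W$, where $\kappa=O(K^{2/k}\log^{10}N)$.

We may assume $k\le\lceil\log N\rceil$. Put

$$L=4\lceil\log N\rceil,\qquad \gamma=\max\{2,\lceil K^{1/k}\rceil\}.$$

The algorithm works in iterations. Let $I$ be the set of unrouted demands and $M=|I|$. We show how to route $M/(2L)$ of them. For later use, we assume only that *at least half* of the demands in $I$ have paths $P_i^*\subseteq H^*$ that meet their deadlines and the capacity $q$.

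Number the demands by nondecreasing deadline. Each demand has two *terminals*. Terminals at the same node are regarded as distinct, and $h_v$ denotes the deadline of terminal $v$.

### A. Three Tools

*Paths.* Given nonnegative link weights, two nodes, and a delay bound, one can find in polynomial time a path within the bound whose weight is at most twice the least possible [16]. For a terminal $v$ and a node $z$, let $\pi(v,z)$ be the path found under the current weights with delay bound $2h_v$. Its weight is infinite if there is no such path.

*Prices.* An iteration has two phases. Each phase has a budget $B\ge1$ and starts with $y_e=1/|E|$. The weight of link $e$ is

$$w_e=c_e/W+y_e.$$

A *purchase* is a vector $\xi\in[0,1]^E$. Making it multiplies each $y_e$ by $1+\xi_e/B$, so weights only increase during a phase. Call a vector $x\ge0$ *$\kappa$-light* if $c\cdot x\le\kappa W$ and $\max_e x_e\le\kappa$. The indicator $\mathbf 1_{H^*}$ is 1-light.

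*Lemma 4:* Suppose that the weights $w\cdot\xi$ of the purchases, each evaluated when it is made, sum to at most $B$. Then the sum of the purchases is $BL$-light. Moreover, every $\kappa$-light vector has weight at most $3\kappa$ throughout the phase.

*Proof:* A purchase raises $\sum_e y_e$ by at most $w\cdot\xi/B$. Hence $\sum_e y_e\le2$ always, which gives the second claim. Let $x$ be the sum of the purchases. Clearly $c\cdot x\le BW$. Since $1+u\ge2^u$ on $[0,1]$, we have $2^{x_e/B}/|E|\le y_e\le2$. Thus $x_e\le B\log(2|E|)\le BL$. ■

*Splitting.* The *top* of a subtree of a rooted tree is its node closest to the root.

*Lemma 5:* Let a forest of at most $z$ rooted trees have weight at most $C$ and carry $T\ge2za$ terminals, where $a$ is a positive integer. We can find a subtree that carries at least $a$ terminals and has weight at most $4aC/T$.

*Proof:* Take a lowest node with at least $a$ remaining terminals at or below it. Collect branches below this node, and single terminals at it, until between $a$ and $2a$ terminals have been collected. Remove the collected links and terminals, and repeat. Fewer than $a$ terminals remain in each tree at the end. We thus obtain at least $(T-za)/(2a)\ge T/(4a)$ link-disjoint subtrees, and we take the lightest. ■

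### B. Structure of the Optimal Routing

*Lemma 6:* There are a power of two $g\le\min\{q,M\}$ and a set $J\subseteq I$ with $|J|\ge M/L$ such that the following hold.

1. Each link lies on fewer than $2g$ of the paths $P_i^*$, $i\in J$.
2. $H^*$ contains a forest $F^*$ of at most $M/g$ rooted trees in which every terminal $v$ of $J$ is within delay $2h_v$ of a root.

*Proof:* For $e\in P_i^*$, define the *rank* of $i$ on $e$ as the number of demands $j\le i$ with $e\in P_j^*$. Classify the demands by their largest rank, rounded down to a power of two. There are at most $L/2$ classes, so some class $J$, with value $g$, has at least $M/L$ members. The ranks on one link are distinct, which proves 1.

For a link $e$ with at least $g$ users, let $U_e$ consist of its first $g$ users. Choose a maximal family of such links whose sets $U_e$ are pairwise disjoint. Let $Z$ contain one end of each chosen link, so that $|Z|\le M/g$.

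A demand $i\in J$ has rank at least $g$ on some link $e$. Hence all members of $U_e$ are at most $i$. By maximality, some $j\in U_e$ also uses a chosen link. From either terminal of $i$, follow $P_i^*$ to $e$ and then $P_j^*$ to $Z$. The delay is at most $h_i+h_j\le2h_i$. A minimum-delay forest from $Z$ in $H^*$ proves 2. ■

The algorithm tries every power of two $g\le\min\{q,M\}$ and keeps the run that routes the most demands. Our bounds on cost, load, and delay hold for every $g$. Statements involving $J$ refer to the value in Lemma 6.

### C. First Phase: Clusters

Let $a=\lfloor g/(24L)\rfloor$. If $a=0$, each terminal is its own cluster and its own hub, all its connecting paths are empty, and we skip this phase. Otherwise put

$$\theta=\frac{144aL}{M},\qquad \theta_j=\frac{4\gamma^jL^2\theta}{a}.$$

Let $p$ be the largest $j\ge1$ with $2\gamma^j\le a/L^2$, or $p=0$ if there is none. Then $p<k$ and $\gamma^{p+1}>a/(2L^2)$.

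A *$j$-star* consists of a node $z$ and $\gamma^j$ terminals $v$, each with $w(\pi(v,z))\le2\theta_j$. We test a node $r$ as a possible hub as follows.

1. Let $X$ be the set of unclustered terminals $v$ with $w(\pi(v,r))\le2\theta$.
2. For each $j=1,\dots,p$ separately, greedily choose a maximal family of terminal-disjoint $j$-stars in $X$. Let $X'$ be the set of terminals of $X$ that are covered for every $j$.
3. If $|X'|<|X|/2$, replace $X$ by $X'$ and return to Step 2.
4. Declare success if $|X'|\ge2a$.

Step 2 is executed at most $\log(2K)+2\le L$ times.

*Lemma 7:* If the test succeeds, we can find a set $A\subseteq X'$ of $a$ terminals and a subgraph $T_A$ of weight at most $130\gamma L^3\theta$ in which each $v\in A$ is within delay $10kh_v$ of $r$.

*Proof:* Let $Y_0=X'$. For $j=1,\dots,p$, join each $v\in Y_{j-1}$ to the terminal of $X'$ with the smallest deadline in its $j$-star, breaking ties in a fixed order. Use the two paths to the center of the star. This connection has weight at most $4\theta_j$ and delay at most $4h_v$. Let $Y_j$ be the set of terminals reached. It contains at most one terminal per star, so

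$$|Y_j|\le|X|/\gamma^j\le2|X'|/\gamma^j.$$

Finally, join each $v\in Y_p$ to $r$ by $\pi(v,r)$.

Each of the $p$ levels has weight at most $32\gamma L^2\theta|X'|/a$. The last step has weight at most $4\theta|X'|/\gamma^p\le8\gamma L^2\theta|X'|/a$. The total is therefore at most $32\gamma L^3\theta|X'|/a$. Deadlines never increase along a sequence of connections, so each $v\in X'$ reaches $r$ with delay at most $(4p+2)h_v\le4kh_v$.

Take a minimum-delay tree from $r$ in the union of these paths. Lemma 5 gives a subtree of weight at most $128\gamma L^3\theta$ that carries a set $A$ of $a$ terminals of $X'$. Let $u\in A$ have the smallest deadline, and add $\pi(u,r)$ to form $T_A$. A terminal $v\in A$ can go to the top of the subtree, then to $u$, and then to $r$. The delay is at most $4kh_v+4kh_u+2h_u\le10kh_v$. ■

As long as some node $r$ passes the test, we make $A$ a cluster with hub $r$. We record the *reserved paths* $\pi_v=\pi(v,r)$ for $v\in A$, and make the purchase

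$$\xi=\frac12\Big(\mathbf 1_{T_A}+\frac1a\sum_{v\in A}\mathbf 1_{\pi_v}\Big).$$

Its weight is at most $66\gamma L^3\theta$, and there are at most $2M/a$ clusters. So the budget $B_1=132\cdot144\,\gamma L^4$ suffices. Put $\kappa_1=2LB_1$. By Lemma 4,

$$\sum_A\mathbf 1_{T_A}\quad\text{and}\quad\frac1a\sum_v\mathbf 1_{\pi_v}\quad\text{are }\kappa_1\text{-light}.\tag{1}$$

*Lemma 8:* When the phase ends, fewer than $M/(4L)$ terminals of $J$ are unclustered.

*Proof:* Suppose otherwise. We have $w(F^*)\le3$ and $M/(4L)\ge2(M/g)\cdot3a$. By Lemma 5, some subtree $T^*$ of $F^*$ has weight at most $\theta$ and carries a set $X^*$ of $3a$ unclustered terminals of $J$. Let $r$ be its top. Each $v\in X^*$ reaches $r$ inside $T^*$ with delay at most $2h_v$, so $X^*\subseteq X$ after Step 1 of the test for $r$.

Consider one execution of Step 2 and one level $j$. Suppose that at least $a/L^2\ge2\gamma^j$ terminals of $X^*\cap X$ are left uncovered. By Lemma 5, some $\gamma^j$ of them lie in a subtree of $T^*$ of weight at most $\theta_j$. They form a $j$-star centered at its top, contrary to maximality.

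There are at most $L$ executions and at most $L$ levels, so at most $a$ terminals of $X^*$ are ever discarded. The test for $r$ therefore succeeds, a contradiction. ■

Whether or not $a=0$, the number $n_c$ of clusters is at most $\min\{96LM/g,\,2K\}$.

### D. Second Phase: Trunks

Reset the prices and let $\theta'=36\kappa_1gL/M$. A *trunk* is a path in $G$ between the hubs of two clusters. We view it as an edge of an auxiliary graph whose nodes are the clusters. A trunk is *open* while fewer than $g$ demands use it.

Scan the demands whose terminals are both clustered, in order of nondecreasing deadline. Let demand $i$ have clusters $A$ and $A'$.

1. If a path of at most $2k-1$ open trunks joins $A$ to $A'$, route $i$ on it. The path is empty if $A=A'$.
2. Otherwise, compute a path between the two hubs with delay bound $5h_i$. If its weight is at most $2\theta'$, purchase its indicator, make it a trunk, and route $i$ on it.
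3. If neither step applies, skip $i$.

A routed demand reaches the hubs through $T_A$ and $T_{A'}$. We shorten its walk to a simple path.

*Lemma 9:* The iteration routes at least $M/(2L)$ demands, with delays at most $30kh_i$. The loads are $O(\gamma^2L^8)q$, and the links used cost $O(\gamma^2L^8)W$.

*Proof:* *Delay.* Each trunk used by $i$ was created by a demand whose deadline is at most $h_i$. So the delay is at most $20kh_i+5(2k-1)h_i\le30kh_i$.

*Number of trunks.* At most $(2k-1)M/g$ trunks are closed. The open trunks contain no cycle of length at most $2k$. Indeed, when the last trunk of such a cycle was created, the others were open and Step 1 would have applied. A graph of this girth has at most $n_c^{1+1/k}+n_c\le3\gamma n_c$ edges [13]. In all, there are at most $290\gamma LM/g$ trunks.

*Cost and load.* The budget $B_2=580\gamma LM\theta'/g=O(\gamma^2L^7)$ therefore suffices. By Lemma 4, the sum of the trunk indicators is $B_2L$-light. A trunk carries at most $g\le q$ demands, and a subgraph $T_A$ serves $a\le q$ terminals. Together with (1), this gives both bounds.

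*Progress.* By Lemma 8, the set $J'$ of demands in $J$ with both terminals clustered has size at least $3M/(4L)$. For $i\in J'$, the two reserved paths and $P_i^*$ form a walk between its hubs with delay at most $5h_i$. By (1), Lemma 4, and part 1 of Lemma 6, the total weight of these walks at the end of the phase is at most

$$3\kappa_1a+6g\le9\kappa_1g.$$

Hence at most $M/(4L)$ of them weigh more than $\theta'$. Since weights only increase, none of the other demands in $J'$ was skipped. ■

*Proof of Theorem 3:* By Lemma 9, all demands are routed after $O(L^2)$ iterations. Costs and loads add over the iterations. ■

## IV. Polynomial Functions With Startup Cost

### A. Individual Deadlines

*Proof of Theorem 1:* If every demand can meet its deadline on links with $c_e=0$, we use those paths. Otherwise $\mathrm{Opt}>0$. We try all powers of two $W$ in the possible range, abandon any run that fails to make the progress stated in Lemma 9, and return the best routing. Consider the run with $3^\alpha\mathrm{Opt}\le W<2\cdot3^\alpha\mathrm{Opt}$.

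If $\sigma>0$, we may assume $\sigma=1$ by rescaling bandwidths and losing a constant factor. Call demand $i$ *large* if $d_i>1$, or if $\sigma=0$. Let $j_0=\lceil\log K\rceil$. Split the other demands into groups. Group $j<j_0$ has $2^{-j-1}<d_i\le2^{-j}$, and group $j_0$ has $d_i\le2^{-j_0}$. We route the large demands and each group separately. By convexity, the union of these routings uses at most $O(\log^\alpha N)$ times the largest of their powers.

*Large demands.* Here the startup cost changes the power by a factor of at most 2, so we use the greedy method of [17]. Route each demand within its deadline so that the increase in $\sum_e c_ex_e^\alpha$ is at most twice the least possible. Let $x$ be the final loads, and let $x^*$ be the loads of these demands in the optimal routing. Write $\|x\|^\alpha=\sum_e c_ex_e^\alpha$. Convexity and Minkowski's inequality give

$$\|x\|^\alpha\le2\sum_i\sum_{e\in P_i^*}c_e\big((x_e+d_i)^\alpha-x_e^\alpha\big)\le2\big((\|x\|+\|x^*\|)^\alpha-\|x\|^\alpha\big).\tag{2}$$

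Hence $\|x\|=O(\|x^*\|)$.

*Group $j$.* Treat its demands as unit demands, and let $q=2^j$. Replace link $e$ by $K$ parallel copies with delay $\ell_e$, where copy $u$ costs $c_eu^{\alpha-1}$. The first $\nu$ copies cost at most $c_e\nu^\alpha$, and any $\nu$ copies cost at least $c_e\nu^\alpha/\alpha$.

If $e$ has load $x_e^*>0$ in the optimal routing, its demands from group $j$ fit into at most $2x_e^*+1$ copies. For $j=j_0$, one copy suffices because $q\ge K$. Since $(2x+1)^\alpha\le3^\alpha(1+x^\alpha)$, the hypothesis of Theorem 3 holds.

Apply Theorem 3 with parameter $k'=\lceil2(\alpha+1)k\rceil$. If the result uses $\nu_e\ge1$ copies of $e$, then the bandwidth on $e$ is at most $\kappa\nu_e$. So the group uses power at most

$$\sum_e2c_e(\kappa\nu_e)^\alpha\le2\alpha\kappa^{\alpha+1}W=O\big(K^{1/k}\log^{10\alpha+10}N\big)\cdot\mathrm{Opt}.$$

The slack is $30k'=O(k)$. ■

### B. Total Latency

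When latency is part of the objective, no slack is needed.

*Theorem 10:* Suppose that there are no deadlines and that demand $i$ has a weight $\omega_i>0$. There is a deterministic polynomial-time $O(\log^{11\alpha+10}N)$-approximation for minimizing the power plus $\sum_i\omega_i\ell(P_i)$, where $\ell(P_i)$ is the delay of the path of $i$.

*Proof:* Proceed as above, with Opt denoting the new optimum and $k=\lceil\log N\rceil$.

For a large demand, add $\omega_i\ell(P_i)$ to the greedy criterion. This adds our weighted latency to the left side of (2), and twice the optimal weighted latency to the right side. Since $2(u+v)^\alpha\le\frac52u^\alpha+O(v^\alpha)$, the ratio for these demands remains constant.

For another group, start each iteration by setting $h_i=2W/(M\omega_i)$ for the $M$ unrouted demands. By Markov's inequality, at least half of their optimal paths meet these deadlines. Thus Lemma 9 applies, and the demands it routes have weighted latency at most $60kW$. Sum over the $O(L^2)$ iterations and over the groups. The power is bounded as before. ■

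With $\omega_i=d_i$, Theorem 10 covers the curves $c_e(\sigma+x^\alpha)+\ell_ex$ with $\ell_e$ unrelated to $c_e$. This class combines the homogeneous model of [2] with the nonuniform buy-at-bulk costs of [9].

## V. Hardness of Approximation

A *Label Cover* instance is a bipartite multigraph whose nodes are *variables* and whose $m$ edges are *constraints*. Variables take labels in $[R]$. A constraint $(u,v)$ has a map $\phi:[R]\to[R]$, and is satisfied if $\phi$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of constraints satisfied by one labeling.

We use the following consequence of the PCP theorem [18] and parallel repetition [19]. For $\delta\in(0,1/2)$, a 3SAT formula of size $n$ can be converted in time $n^{O(\log(1/\delta))}$ into an instance with $R=(1/\delta)^{O(1)}$. Its value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.

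### A. Construction

Fix integers $D\ge2$ and $\lambda\ge17$. Let $\eta=2^{-13}/D$ and $Z=(8RD)^{\lambda+2}$, and put $Q=2^{15}mRDZ^2$.

Create $QD$ unit demands for each constraint, so that $K=mQD$. For a variable $u$, let $I_u$ be the set of demands of its constraints. Then $|I_u|=Dm_u$, where $m_u=Q\deg(u)$.

For every variable $u$, label $a$, and position in $\{1,2,3,4\}$, independently partition $I_u$ at random into $m_u$ blocks of size $D$. Each block becomes a *paid* link with $c_e=1$ and two new end nodes, its entry and its exit. All other links are *free*, with $c_e=0$, and each is *owned* by one demand.

For $i\in I_u$, the *chain* $C(i,u,a)$ is the following path. Take the four paid links of $(u,a)$ whose blocks contain $i$, in order of position. Join the exit of each to the entry of the next by a free link owned by $i$.

If $i$ belongs to constraint $(u,v)$, create new nodes $s_i$ and $t_i$. For each label $a$, add three more free links owned by $i$:

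- from $s_i$ to the start of $C(i,u,a)$;
- from the end of $C(i,u,a)$ to the start of $C(i,v,\phi(a))$;
- from the end of $C(i,v,a)$ to $t_i$.

These links and the $2R$ chains of $i$ form its *gadget* $G_i$. Every simple $s_i$–$t_i$ path in $G_i$ has 17 links and contains $C(i,u,a)$ and $C(i,v,\phi(a))$ for some $a$.

All delays are 1, all deadlines are 17, and $\sigma$ is an integer at least $D^\alpha$. The size of the instance is $m^{O(1)}(RD)^{O(\lambda)}$.

If a labeling satisfies all constraints, route every demand accordingly. This uses $\sum_u4m_u=8K/D$ paid links, each with load $D$. Hence

$$\mathrm{Opt}\le16\sigma K/D.\tag{3}$$

### B. Two Random Properties

Explore from a demand $i$ in breadth-first order, as follows. For each demand found at depth at most $\lambda$, inspect all its blocks except the one through which it was found. The other members of these blocks are its children. Call $i$ *clean* if no demand is found twice.

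*Lemma 11:* With probability at least $1/2$, both of the following hold.

1. For all $(u,a)$ and $1\le j\le\eta m_u$, any $j$ chains of $(u,a)$ together contain more than $2j$ paid links.
2. At most $K/8$ demands are not clean.

*Proof:* Fix $(u,a)$, a set of $j$ demands, and a set of $2j$ paid links of $(u,a)$. The probability that this set contains all paid links of the $j$ chains is at most $(2j/m_u)^{4j}$. Thus 1 fails for $(u,a)$ and $j$ with probability at most

$$\binom{Dm_u}{j}\binom{4m_u}{2j}\Big(\frac{2j}{m_u}\Big)^{4j}\le\Big(\frac{2^{11}Dj}{m_u}\Big)^j\le\frac{2^{11}Dj}{Q}\,4^{1-j}.$$

The sum over $j$ and the at most $2mR$ pairs $(u,a)$ is at most $2^{13}mRD/Q\le1/4$.

The exploration from $i$ reveals at most $Z$ members of blocks. Each is uniform among at least $QD-Z$ candidates, of which at most $Z$ have been seen. So $i$ fails to be clean with probability at most $Z^2/(QD-Z)\le1/32$. By Markov's inequality, 2 fails with probability at most $1/4$. ■

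### C. Short Routes Need Many Paid Links

A demand may try to bypass a paid link through the gadget of another demand. The four positions of a chain limit this. Given a set $S$ of paid links, form its *closure* $\bar S$ by repeatedly adding the fourth paid link of any chain that already has three. Call a chain *full* if its four paid links are in $\bar S$.

*Lemma 12:* Suppose that a clean demand $i$, of constraint $(u,v)$, has a path of at most $\lambda$ links whose paid links are in $S$. Then $C(i,u,a)$ and $C(i,v,\phi(a))$ are both full for some $a$.

*Proof:* Let $P$ be an $s_i$–$t_i$ path with the fewest links among those whose paid links are in $\bar S$. The owners of consecutive free links of $P$ are equal or share a block. So all owners have depth at most $\lambda$ in the exploration from $i$. Let $j$ be a deepest owner. Suppose that $j\ne i$, and let $e$ be the paid link through which $j$ was found.

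A node of $G_j$ that is not an end of $e$ meets only links of $G_j$ and free links owned by children of $j$. The path $P$ uses none of the latter. Hence $P$ has a subpath in $G_j$ that joins the two ends of $e$ and avoids $e$.

The inner nodes of a chain have degree two in $G_j$. This subpath must therefore contain the other three paid links of the chain of $j$ through $e$. It follows that $e\in\bar S$, and replacing the subpath by $e$ shortens $P$. This contradiction shows that $P$ lies in $G_i$, which proves the claim. ■

*Lemma 13:* Suppose that the properties in Lemma 11 hold and that the value is at most $2^{-30}D^{-4}$. Then every routing whose paths have at most $\lambda$ links uses more than $K/8$ paid links.

*Proof:* Suppose that the routing uses a set $S$ of at most $K/8$ paid links. Call $(u,a)$ *dense* if $S$ contains at least $\eta m_u$ of its paid links. Note that $\eta m_u$ is an integer.

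First consider a pair $(u,a)$ with $s<\eta m_u$ paid links in $S$. List its full chains in the order in which they become full. In a tie, list first the chain that caused the addition. Every paid link in an initial segment of this list either belongs to $S$ or was added by a chain of that segment. So the first $s+1$ chains would contain at most $2s+1$ paid links, contrary to Lemma 11. Thus $(u,a)$ has at most $s$ full chains. Summing over these pairs, at most $K/8$ demands have a full chain whose label is not dense.

Next let $\Lambda_u$ be the set of dense labels of $u$. We have

$$\sum_u|\Lambda_u|\,\eta Q\deg(u)\le mQD/8.$$

So the average of $|\Lambda_u|+|\Lambda_v|$ over the constraints is at most $2^{10}D^2$. This sum exceeds $2^{14}D^2$ for at most $1/16$ of the constraints.

Give each variable a uniformly random dense label, if it has one. Any other constraint that is satisfied by some pair of dense labels is now satisfied with probability at least $2^{-26}D^{-4}$. By the bound on the value, such constraints form at most $1/16$ of all constraints. Hence at most $K/8$ demands belong to constraints satisfied by a pair of dense labels.

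By Lemma 12, every clean demand is of one of these two kinds. There are thus at most $K/4$ clean demands, contrary to Lemma 11. ■

*Proof of Theorem 2:* Take $\lambda=\lceil17\beta\rceil$ and $\delta=2^{-30}D^{-4}$. For a formula of size $n$, the instance has size at most $2^{C(\log n+\beta)\log D}$, where $C$ is a constant. Set

$$N=2^{\lceil(\log n)^{1/\varepsilon}\rceil},\qquad c=1/C,\qquad D=\big\lfloor N^{c/(\beta+\log^\varepsilon N)}\big\rfloor.$$

If $D<2$, then $\rho<1$, which no algorithm achieves. Otherwise the instance has size at most $N$, and we pad it to size $N$ with isolated nodes. Note that $\rho\le D/128$.

Run the approximation algorithm, and accept if its routing uses at most $K/8$ paid links. By (3), a satisfiable formula is always accepted. By Lemmas 11 and 13, an unsatisfiable formula is rejected with probability at least $1/2$. Together with the self-reducibility of SAT, this gives $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.

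For length-constrained Steiner forest, the cost is the number of paid links. The same argument applies with $8K/D$ in place of (3). ■

## VI. Conclusion

For homogeneous undirected networks with fixed link delays, slack $\beta\ge\log^\varepsilon N$ allows the power ratio $N^{\Theta(1/\beta)}$, up to polylogarithmic factors and assuming that NP has no zero-error quasi-polynomial-time algorithms. The threshold slack for a polylogarithmic ratio is $\Theta(\log N/\log\log N)$.

Several questions remain. For constant slack, our lower bound is $2^{\log^{1-\varepsilon}N}$, while the upper bound is polynomial. The loss comes from the size of the Label Cover instance. We have not optimized the logarithmic factors, and without deadlines they are worse than those of [3]. Our analysis also does not cover delays that depend on load, or links whose ratios of startup cost to dynamic cost differ.
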